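\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\vp}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\lmax}{\lambda_{\max}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A Sharp $\log\log$ Bound for Random Sums\\ in Irreducible Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\pi$ be a nontrivial irreducible representation, of dimension $D$, of any compact group, and let $g_1,\dots,g_n$ be independent Haar distributed elements. We show that
$$\E\Big\|\sum a_j\pi(g_j)\Big\|\le C\sqrt{\log\log (D+15)}\ \Big(\sum|a_j|^2\Big)^{1/2}$$
with an absolute constant $C$. The noncommutative Khintchine inequality gives $\sqrt{\log D}$ here. For equal coefficients we determine the worst case, up to constants, for all $n$ and $D$. Hence $O(\log\log D)$ random elements give a spectral gap in any one such representation, matching the lower bound of Lovett, Moore and Russell for a question of Wigderson. Consequently $O(\log k)$ random elements turn a finite group with $k$ conjugacy classes into an expander, and $O(\log\log N)$ samples from a unitary $2$-design of size $N$ form a quantum expander. We also show that, for fixed $N$, $O_N(\log\log D)$ Haar elements of $SU(N)$ have a gap simultaneously in all nontrivial irreducible representations of dimension at most $D$.
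\end{abstract}

Let $(U_j)$ be independent Haar unitaries of size $N$, and let $P$ be the orthogonal projection of $M_N$ onto the scalars. In \cite{P2}, a companion to \cite{P1}, Pisier compares
$$\sum a_j\,U_j\otimes\bar U_j(1-P)$$
with a Gaussian sum. He deduces that for large $N$ its norm is at most a constant times $(\sum|a_j|^2)^{1/2}$, which is a form of Hastings's theorem on random quantum expanders \cite{Ha}. The comparison rests on two facts. One is Schur's lemma for the irreducible representation $U\otimes\bar U(1-P)$. The other is the polar decomposition of a Gaussian matrix, which has no counterpart for a general group. In this note we find what can be proved from Schur's lemma alone.

We write $\tau$ for the normalized trace on any matrix algebra. A random unitary $D\times D$ matrix $U$ will be called \emph{isotropic} if
\begin{equation}\label{iso}
\E U=0\qquad\text{and}\qquad \E\,UBU^*=\tau(B)I\quad\text{for all }B\in M_D .
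\end{equation}
By duality, $U^*$ is then isotropic too. The main example is $U=\pi(g)$, where $\pi$ is a nontrivial irreducible unitary representation of a compact (for instance finite) group and $g$ is Haar distributed. We set
$$L=L(D)=\log\log(D+15)\ge1,\qquad
\Theta(n,D)=\min\Big\{n,\ \sqrt n\,\Big(1+\frac{L}{\log(2+n/L)}\Big)^{1/2}\Big\}.$$
Unless otherwise specified, $C$ and $c$ are positive absolute constants.

\begin{thm}\label{main}
Let $U_1,\dots,U_n$ be independent isotropic unitary $D\times D$ matrices.
\begin{itemize}
\item[\rm(i)] For all $k\ge1$ and all $a_j\in M_k$,
$$\E\Big\|\sum a_j\otimes U_j\Big\|\le C\sqrt{L+\log k}\ \max\Big\{\Big\|\sum a_j^*a_j\Big\|^{1/2},\Big\|\sum a_ja_j^*\Big\|^{1/2}\Big\}.$$
\item[\rm(ii)] We have $\E\|\sum_1^n U_j\|\le C\,\Theta(n,D)$.
\item[\rm(iii)] For every $D$ there is a finite group with a nontrivial irreducible representation $\pi$ of dimension $D$ such that, for every $n$, independent uniform elements satisfy $\E\|\sum_1^n\pi(g_j)\|\ge c\,\Theta(n,D)$.
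\end{itemize}
\end{thm}

Thus the average of $C\eta^{-2}L$ isotropic unitaries has expected norm at most $\eta$. Moreover the Gaussian order $\sqrt n$ is reached as soon as $n\ge(\log D)^\alpha$, for any fixed $\alpha>0$.

Wigderson \cite[Conjecture 2.8.4]{W} had asked whether a bounded number of random elements of a finite group always suffices to bring this average below a fixed $\eta<1$. Lovett, Moore and Russell \cite{MR,LMR} showed that $c\log\log|G|$ elements may be needed, and Zhao \cite{Zh} obtained the same lower bound when the elements can be chosen freely. To our knowledge, the best general upper bound was $O(\log D)$. It comes from the noncommutative Khintchine inequality \cite{LP}, or from the matrix Chernoff bound \cite{AW}. Theorem \ref{main} closes this exponential gap.

The inequalities of \cite{BBH,BH} identify the leading constant when $n$ exceeds a sufficiently high power of $\log D$. Lancien \cite{La} applied such estimates to unitary designs. They give no gap when $n=o(\log D)$. For Haar unitaries, strong convergence with $n$ fixed and $N\to\infty$ is proved in \cite{BC,MS,CGH}, the last paper reaching representations of dimension $\exp(N^{1/3-\delta})$. Our second result concerns the opposite regime, in which the group is fixed.

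\begin{thm}\label{sun}
Let $N\ge2$ and $0<\eta<1$. There are $\gamma>0$ and $n_0$, depending on $N$ and $\eta$, with the following property. If $n\ge n_0$ and $g_1,\dots,g_n$ are independent Haar elements of $SU(N)$, then with probability at least $1-e^{-\gamma n}$ we have
$$\Big\|\sum_1^n\pi(g_j)\Big\|\le\eta n$$
for all nontrivial irreducible $\pi$ with $\dim\pi\le\exp\exp(\gamma n)$.
\end{thm}

Matrix concentration gives this for $\dim\pi\le\exp(\gamma n)$; see \cite{DS}. A gap in all nontrivial irreducible representations is known for topological generators with algebraic entries \cite{BG}, and uniformly in $N$ for certain explicit generators \cite{ABH}. Whether almost every tuple has such a gap is the problem raised in \cite{GJS}, which we do not settle.

The idea of the proofs is the following. Add the terms one at a time, and suppose that the proportion of eigenvalues above some level never exceeds $f$. Then, slightly above that level, the sum behaves as though its variance were multiplied by $f$. So the proportion drops to $f^2$ within a bounded distance, and to $0$ after $\log\log D$ such steps. This pattern is analogous to the layered induction of \cite{ABKU} for balanced allocations. The use of trace exponentials and matrix supermartingales follows \cite{AW,Tr}. What links the two is the elementary Lemma \ref{det} below.

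\section{A martingale inequality}

For a Hermitian matrix $A$ we denote by $A_+$ its positive part and by $\lmax(A)$ its largest eigenvalue. We use two standard facts. If $A\le B$ and $\varphi$ is nondecreasing, then $\tau\varphi(A)\le\tau\varphi(B)$. Also $\tau e^{A+B}\le\tau(e^Ae^B)$ (Golden--Thompson).

Throughout this section $X_1,\dots,X_n$ are random Hermitian $d\times d$ matrices adapted to a filtration, with conditional expectations $\E_j$. We assume that there are numbers $0<\vp\le1/8$ and $v_j\ge0$ such that almost surely
\begin{equation}\label{hyp}
\E_{j-1}X_j=0,\qquad\|X_j\|\le\vp,\qquad \E_{j-1}(X_jBX_j)\le v_j\,\tau(B)I\quad\text{for all }B\ge0 .
\end{equation}
We set
$$v=\sum_1^n v_j,\qquad T_m=\sum_{j\le m}(X_j-X_j^2),\qquad F(\lambda)=\max_{0\le m\le n}\tau\big(1_{(\lambda,\infty)}(T_m)\big).$$
Note that $F(\lambda)<1/d$ implies $\lmax(T_m)\le\lambda$ for all $m$.

\begin{lem}\label{det}
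Let $A,X$ be Hermitian with $\|X\|\le1$, and let $Q=1_{(-2,\infty)}(A)$. Then
$$A+X-X^2\le A_++QXQ .$$
\end{lem}

\begin{proof}
Let $Q'=I-Q$. Since $(X-Q')^2\ge0$ and $-Q'XQ'\le Q'$, we have
$$X-QXQ=XQ'+Q'X-Q'XQ'\le X^2+2Q'.$$
It remains to note that $A+2Q'\le A_+$.
\end{proof}

\begin{lem}\label{sup}
For any $\lambda\ge0$ and $\beta>0$ there is a nonnegative supermartingale $(W_m)$ with $W_0=1$ such that
\begin{equation}\label{W}
\tau e^{\beta(T_m-\lambda-2)}\le2W_m\exp\big(v\beta^2e^{\beta\vp}F(\lambda)\big)\qquad(0\le m\le n).
\end{equation}
Consequently, for all $f,t>0$,
\begin{equation}\label{step}
\P\{F(\lambda)\le f,\ F(\lambda+3)>t\}\le 2t^{-1}\exp\big(-\beta+v\beta^2e^{\beta\vp}f\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\psi(y)=e^y-y$ for $y\ge0$ and $\psi(y)=1$ for $y\le0$. This function is nondecreasing, and for all real $y$
$$\tfrac12e^{y_+}\le\psi(y)\le e^y-y .$$
Let $V_m=\tau\psi(\beta(T_m-\lambda-2))$, so that $V_0=1$. Fix $m\ge1$ and put
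$$A=T_{m-1}-\lambda-2,\qquad Q_m=1_{(\lambda,\infty)}(T_{m-1}),\qquad Z=Q_mX_mQ_m .$$
By Lemma \ref{det} and the Golden--Thompson inequality,
$$V_m\le\tau\psi(\beta(A_++Z))\le\tau(e^{\beta A_+}e^{\beta Z})-\beta\tau(A_++Z).$$
By \eqref{hyp} we have $\E_{m-1}Z=0$, $\|Z\|\le\vp$ and $\E_{m-1}Z^2\le v_m\tau(Q_m)I$. Since $e^y\le1+y+\frac12y^2e^{|y|}$, this gives
$$\E_{m-1}e^{\beta Z}\le(1+\kappa_m/2)I,\qquad\text{where }\ \kappa_m=v_m\beta^2e^{\beta\vp}\tau(Q_m).$$
Now $V_{m-1}=\tau(e^{\beta A_+}-\beta A_+)$, and hence
$$\E_{m-1}V_m\le V_{m-1}+\tfrac12\kappa_m\,\tau e^{\beta A_+}\le(1+\kappa_m)V_{m-1}.$$
The sequence $(\kappa_m)$ is predictable. Therefore $W_m=V_m\prod_{j\le m}(1+\kappa_j)^{-1}$ is a supermartingale, and \eqref{W} holds because $\tau(Q_j)\le F(\lambda)$.

If $F(\lambda+3)>t$, the left side of \eqref{W} exceeds $te^\beta$ for some $m$. So \eqref{step} follows from the maximal inequality $\P\{\max_mW_m\ge x\}\le1/x$.
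\end{proof}

From now on we put $h_0=4\log(16(1+v)/\vp^2)$. Note that $h_0>27$.

\begin{lem}\label{iter}
For any $\lambda\ge0$, $h\ge h_0$ and any integer $r\ge1$,
$$\P\big\{F(\lambda)\le e^{-h},\ F(\lambda+3r)>\exp(-(4\vp)^{-r}h)\big\}\le3e^{-h}.$$
\end{lem}

\begin{proof}
We apply \eqref{step} with $f=e^{-h}$, $\beta=h/(2\vp)$ and $t=e^{-h/(4\vp)}$. Since $h^2\le64e^{h/4}$,
$$v\beta^2e^{\beta\vp}f=\frac{vh^2}{4\vp^2}\,e^{-h/2}\le16v\vp^{-2}e^{-h/4}\le1 .$$
Hence
$$\P\{F(\lambda)\le e^{-h},\ F(\lambda+3)>e^{-h/(4\vp)}\}\le2e\cdot e^{-h/(4\vp)}.$$
Use this with $(\lambda+3i,(4\vp)^{-i}h)$ in place of $(\lambda,h)$, for $0\le i<r$. As $4\vp\le1/2$, the probabilities add up to at most $2e\sum_{i\ge1}e^{-2^ih}\le3e^{-h}$.
\end{proof}

We need a level at which to start the iteration. The first estimate below is the usual one. The second is needed only for Theorem \ref{main}(ii). It adapts the barrier method of \cite{BSS}, whose use for random sums goes back to \cite{SV}.

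\begin{lem}\label{start}
{\rm(a)} For $0<\beta\le1$ the sequence $\tau e^{\beta T_m}$ is a supermartingale. In particular $\P\{F(2h)>e^{-h}\}\le e^{-h}$ for all $h>0$.

{\rm(b)} We have $\P\{F(2v+4)>\vp\}\le1/4$.
\end{lem}

\begin{proof}
(a) For $|x|\le1/2$ we have $e^{\beta(x-x^2)}\le e^{\beta x-\beta^2x^2}\le1+\beta x$. So $\E_{m-1}e^{\beta(X_m-X_m^2)}\le I$, and the Golden--Thompson inequality gives the first assertion. The second is the maximal inequality for $\beta=1$.

(b) Let $\varphi(x)=-1/x$ for $x\le-2\vp$, and continue $\varphi$ to the right by its tangent line. Then $\varphi$ is positive, increasing and $(2\vp)^{-2}$-Lipschitz. Moreover $\varphi(0)=1/\vp$, and $\varphi(x)\le-1/x$ for all $x<0$. Put
$$A_m=\sum_{j\le m}(X_j-2v_j)-4 .$$
We claim that $\E_{m-1}\tau\varphi(A_m)\le\tau\varphi(A_{m-1})$ on the event $\{\tau\varphi(A_{m-1})\le1\}$.

Write $A_{m-1}=B+H$, where $B=\min(A_{m-1},-2\vp)$ and $H\ge0$. Then
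$$\varphi(A_{m-1})=(-B)^{-1}+(2\vp)^{-2}H .$$
Let $R=(2v_m-B)^{-1}$. We have $\|R^{1/2}X_mR^{1/2}\|\le1/2$, and $\tau(R)\le1$ on the event considered. Adding $H$ to a Hermitian matrix increases each eigenvalue, and the average increase is $\tau(H)$. Also $(1-y)^{-1}\le1+y+2y^2$ for $|y|\le1/2$. Therefore
\begin{align*}
\tau\varphi(A_m)-(2\vp)^{-2}\tau(H)&\le\tau\varphi(X_m-R^{-1})\le\tau\big((R^{-1}-X_m)^{-1}\big)\\
&\le\tau(R+RX_mR+2RX_mRX_mR).
\end{align*}
By \eqref{hyp}, the conditional expectation of the last expression is at most
$$\tau(R)+2v_m\tau(R)\tau(R^2)\le\tau(R+2v_mR^2)\le\tau\big((-B)^{-1}\big).$$
This proves the claim.

Thus $\tau\varphi(A_m)$, stopped when it first exceeds $1$, is a nonnegative supermartingale starting at $1/4$. With probability at least $3/4$ it never exceeds $1$. In that case $\tau(1_{(0,\infty)}(A_m))\le\vp$ for all $m$, and we conclude since $T_m\le A_m+2v+4$.
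\end{proof}

\begin{thm}\label{mart}
Assume \eqref{hyp} with $\vp\le 1/8$, and let $\Lambda=\max_m\lmax(T_m)$. Then for all $u>0$
\begin{equation}\label{m1}
\P\big\{\Lambda>C\big(L(d)+\log(1+v)+u\big)\big\}\le e^{-u}.
\end{equation}
Moreover
\begin{equation}\label{m2}
\P\Big\{\Lambda>C\Big(1+v+\frac{L(d)}{\log(1/\vp)}\Big)\Big\}\le\frac12 .
\end{equation}
\end{thm}

\begin{proof}
Let $r=\lceil L(d)/\log(1/(4\vp))\rceil$, so that $r\le 1+3L(d)/\log(1/\vp)$. For $h\ge h_0$ we have $(4\vp)^{-r}h>\log d$. Hence Lemma \ref{iter} gives, for all $\lambda\ge0$,
\begin{equation}\label{red}
\P\{\Lambda>\lambda+3r\}\le\P\{F(\lambda)>e^{-h}\}+3e^{-h}.
\end{equation}
To prove \eqref{m1} we may replace $\vp$ by $1/8$. We take $h=h_0+u$ and $\lambda=2h$, and use Lemma \ref{start}(a).

To prove \eqref{m2} we take $h=h_0$. Let $\vp_0$ be a small absolute constant. If $\vp\ge\vp_0$ or $v\ge\log(1/\vp)$, then $h_0\le C(1+v)$, and $\lambda=2h_0$ works again. Otherwise both $v$ and $h_0$ are $O(\log(1/\vp))$. Then $\beta=2h_0$ satisfies $v\beta^2e^{\beta\vp}\vp\le1$, provided $\vp_0$ is small enough. By Lemma \ref{start}(b), and by \eqref{step} with $f=\vp$ and $t=e^{-h_0}$,
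$$\P\{F(2v+7)>e^{-h_0}\}\le1/4+2e^{1-h_0}.$$
So we may take $\lambda=2v+7$ in \eqref{red}.
\end{proof}

\section{Sums of isotropic unitaries}

For a square matrix $x$ we put $\tilde x=\left(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right)$, so that $\lmax(\tilde x)=\|x\|$. Let $U$ be isotropic, let $a\in M_k$ and $X=\widetilde{a\otimes U}$. Then
\begin{equation}\label{dil}
\E\,XBX\le4k\|a\|^2\,\tau(B)I\qquad\text{for all }B\ge0 .
\end{equation}
Indeed, if $B_1,B_2$ are the diagonal blocks of $B$, we have $B\le2(B_1\oplus B_2)$ and $\tau(B_i)\le2\tau(B)$. By \eqref{iso},
$$\E\,(a\otimes U)B_2(a\otimes U)^*=a\,({\rm id}\otimes\tau)(B_2)\,a^*\otimes I\le k\|a\|^2\tau(B_2)I,$$
and the other block is treated in the same way.

We will also use the bounded differences inequality \cite{Mc}. For independent unitaries $U_j$ and scalars $a_j$, it says that $Y=\|\sum a_jU_j\|$ satisfies
\begin{equation}\label{conc}
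\P\Big\{\pm(Y-\E Y)>t\Big(\sum|a_j|^2\Big)^{1/2}\Big\}\le e^{-t^2/2}\qquad(t>0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $S=\sum a_j\otimes U_j$ and let $\sigma>0$ be the maximum in the statement. It suffices to show that $\P\{\|S\|>C\sigma\sqrt u\}\le e^{-u}$ for every $u\ge L+\log k$. Fix $u$. By homogeneity we may assume $\sigma^2=u$.

Write $a_j=b_j+c_j$ with $b_j=a_j1_{[0,1/8]}(|a_j|)$, and put $X_j=\widetilde{b_j\otimes U_j}$, $Y_j=\widetilde{c_j\otimes U_j}$. The nonzero eigenvalues of $Y_j$ have modulus at least $1/8$, so $Y_j\le8Y_j^2$. Also $X_j^2+Y_j^2=(a_ja_j^*\oplus a_j^*a_j)\otimes I$. Hence
$$\tilde S=T_n+\sum(X_j^2+Y_j)\le T_n+8u .$$
By \eqref{dil}, the $X_j$ satisfy \eqref{hyp} with $\vp=1/8$, $d=2kD$ and
$$v\le4k\sum\|a_j\|^2\le4k^2\,\tau\Big(\sum a_j^*a_j\Big)\le4k^2u .$$
Thus $L(d)+\log(1+v)\le Cu$, and \eqref{m1} gives $\P\{\|S\|>Cu\}\le e^{-u}$.
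\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
If $n<192L$, then $\Theta(n,D)\ge cn$ and there is nothing to prove. Otherwise put
$$\rho=1+\frac L{\log(2+n/L)}\le3L,\qquad\vp=(\rho/n)^{1/2}\le1/8,\qquad X_j=\vp\tilde U_j .$$
Then \eqref{hyp} holds with $d=2D$ and $v=4\rho$. Since $\vp^{-2}\ge n/(3L)\ge(2+n/L)^{1/2}$, we have $L(d)/\log(1/\vp)\le C\rho$. By \eqref{m2}, with probability at least $1/2$,
$$\vp\Big\|\sum U_j\Big\|=\lmax(T_n)+n\vp^2\le C\rho .$$
So $\|\sum U_j\|$ has a median at most $C\sqrt{n\rho}$. By \eqref{conc} the same bound holds for the mean, with a larger $C$.
\end{proof}

The lower bound uses the same kind of coincidence as in \cite{LMR}: among very many independent coordinates, every small pattern occurs. Here the pattern is a pair of consecutive layers of the discrete cube (compare \cite{FT}).

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Consider the group of all operators on $\ell_2(\Z/D\Z)$ of the form
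$$e_x\mapsto\xi(x)e_{x+s},\qquad s\in\Z/D\Z,\quad\xi:\Z/D\Z\to\{-1,1\}.$$
Its identity representation is nontrivial and irreducible. Let $U_j$ correspond to independent uniform pairs $(\xi_j,s_j)$, and let $S=\sum_1^nU_j$. The $U_j$ are symmetric random variables, so the Khintchine--Kahane inequality in $L_2(\tau)$ gives $\E\|S\|\ge c\sqrt n$.

Put $\rho=\min\{n,L/\log(2+n/L)\}$. Then $\Theta(n,D)^2\le n(1+\rho)$ and $\rho\log(en/\rho)\le CL$. Hence, for a small absolute constant $c_0\le1/2$,
$$r\log(en/r)\le L/4\qquad\text{whenever }0<r\le c_0\rho .$$
Let $r=\lfloor c_0\rho\rfloor$. If $r=0$ or $D<100$, then $\rho$ is bounded and we are done. Otherwise let $b=\sum_{i\le r}\binom ni$. We have $n\le b\le(en/r)^r\le e^{L/4}$, and therefore
\begin{equation}\label{room}
b^22^{nb}\le\exp(2b^2)\le\exp\big(2\sqrt{\log(D+15)}\big)\le D .
\end{equation}

We condition on $(s_j)$ and put $E_i=\{\sum_{j\in J}s_j:\ |J|=i\}$. Since $|E_{r-1}|\le b$, a greedy choice gives at least $D/b^2$ disjoint translates of $E_{r-1}$. On each of them, independently, all the $\xi_j$ are identically $1$ with probability at least $2^{-nb}$. By \eqref{room}, with probability at least $1-1/e$ this happens on some translate $x+E_{r-1}$.

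In that case $\langle S1_{x+E_{r-1}},1_{x+E_r}\rangle$ is the number of triples $(y,j,z)$ with $y\in E_{r-1}$, $z\in E_r$ and $z=y+s_j$. Each $y$ lies in at least $n-r+1$ such triples, and each $z$ in at least $r$. So their number is at least $(r(n-r+1)|E_{r-1}||E_r|)^{1/2}$. Thus $\|S\|\ge\sqrt{rn/2}\ge c\,\Theta(n,D)$.
\end{proof}

We turn to applications. The Alon--Roichman theorem \cite{AR} says that $O(\log|G|)$ random elements of a finite group $G$ generate an expander. The refinement in \cite{LR} replaces $|G|$ by the sum of the dimensions of the irreducible representations, which is at least $|G|^{1/2}$. Moore and Russell \cite{MR} pointed out that Wigderson's conjecture would allow one to use the number of irreducible representations instead. The conjecture is false, but this consequence of it is true.

\begin{cor}\label{ar}
Let $G$ be a nontrivial finite group with $k(G)$ conjugacy classes, and let $g_1,\dots,g_n$ be independent uniform elements. Then
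$$\E\max_\pi\Big\|\frac1n\sum_1^n\pi(g_j)\Big\|\le C\Big(\frac{\log k(G)}n\Big)^{1/2},$$
where $\pi$ runs over the nontrivial irreducible representations. The same bound holds for the expected norm of the normalized adjacency operator of the Cayley graph of $\{g_j^{\pm1}\}$ on functions of mean zero.
\end{cor}

\begin{proof}
Theorem \ref{main}(i), \eqref{conc} and a union bound give the estimate with $L(|G|)+\log k(G)$ in place of $\log k(G)$. By a theorem of Pyber \cite{Py}, which uses the classification of finite simple groups, $k(G)\ge c\log|G|/(\log\log|G|)^8$ for $|G|\ge4$. Hence $L(|G|)\le C\log k(G)$.
\end{proof}

The gain can be exponential. There are groups of order $p^p$ with fewer than $p^3$ conjugacy classes \cite{KL}. For them $O(\log p)$ elements suffice, whereas $\log|G|=p\log p$.

Recall that a random $U\in U(N)$ is a unitary $2$-design if $\E\,U^{\otimes2}\otimes\bar U^{\otimes2}$ is the same as for Haar measure. A random permutation is pairwise independent if it sends each ordered pair of distinct points to a uniformly distributed such pair.

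\begin{cor}\label{des}
Let $N\ge2$.

{\rm(a)} If $U_1,\dots,U_n$ are independent unitary $2$-designs of size $N$, then for all scalars $a_j$
$$\E\Big\|\sum a_j\,U_j\otimes\bar U_j(1-P)\Big\|\le C\sqrt{L(N)}\,\Big(\sum|a_j|^2\Big)^{1/2}.$$
When all $a_j=1$, the left side is at most $C\,\Theta(n,N)$.

{\rm(b)} The same bounds hold for independent, pairwise independent permutations of $N$ points, acting on the vectors with zero sum.
\end{cor}

\begin{proof}
Condition \eqref{iso} involves only first and second moments of the entries. In (a), the restriction of $U_j\otimes\bar U_j$ to the traceless matrices has the same such moments as in the Haar case, so it is isotropic. In (b) we compare in the same way with the symmetric group. The dimensions are at most $N^2$, and $L(N^2)\le2L(N)$, so Theorem \ref{main} applies.
\end{proof}

\section{Special unitary groups}

Theorem \ref{sun} does not follow from a union bound, since there are too many representations. We will instead run the iteration of \S1 for all of them at once. This is possible because the large characters have a common positive definite majorant.

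Fix $N\ge2$. For an irreducible representation $\pi$ of $SU(N)$ we write $d_\pi$ for its dimension and $\chi_\pi=\tau\circ\pi$ for its normalized character. These representations are indexed by integers $\ell_1>\dots>\ell_N=0$. Let $\Delta$ denote the Vandermonde product. If $g$ has eigenvalues $z_1,\dots,z_N$, Weyl's formulas read
$$d_\pi\chi_\pi(g)=\det(z_i^{\ell_j})/\Delta(z),\qquad d_\pi=\Delta(\ell)/\Delta(N-1,\dots,0).$$
In particular $\ell_1\le C_Nd_\pi$ and $d_\pi\le\ell_1^{N^2}$, where $C_N$ denotes a constant depending only on $N$. So there is $K=K(N)\ge1$ such that, for $d\ge2$, at most $d^K$ representations have $d_\pi\le d$.

\begin{lem}\label{maj}
There is $A=A(N)\ge4$ with the following property. For each real $d\ge2$ there is a finitely supported family of numbers $c_\sigma\ge0$, indexed by the irreducible $\sigma$ with $d_\sigma>d$, such that $\sum c_\sigma\le1$ and
$$|\chi_\pi|\le4\sum c_\sigma\,{\rm Re}\,\chi_\sigma+1/d\qquad\text{whenever }d_\pi>d^A .$$
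\end{lem}

\begin{proof}
Let $q=\lceil8d^{K+3}\rceil$ and $\omega(g)=|\tau(g)|^{2q}$. This is the normalized character of $g^{\otimes q}\otimes\bar g^{\otimes q}$, so it is a finite convex combination $\sum c_\sigma\chi_\sigma$. By orthogonality of characters and Jensen's inequality,
$$c_\sigma\le d_\sigma^2\int\omega\le d_\sigma^2\int|g_{11}|^{2q}\,dg=d_\sigma^2\binom{q+N-1}{q}^{-1}\le d_\sigma^2/q .$$
The terms with $d_\sigma\le d$ thus have total weight at most $1/(8d)$. So it suffices to prove that $|\chi_\pi|\le4\omega+1/(2d)$.

If $|\tau(g)|^2\ge1-1/q$, then $4\omega(g)\ge1$. Otherwise, since $1-|\tau(g)|^2=(2N^2)^{-1}\sum_{i,j}|z_i-z_j|^2$, two eigenvalues are at distance at least $q^{-1/2}$. Hence the eigenvalues split into two nonempty groups at mutual distance at least $q^{-1/2}/N$.

Expand $\det(z_i^{\ell_j})$ along the rows of the first group. A minor with set of columns $J$, divided by the Vandermonde product of its variables, is a character of a unitary group. Its modulus is therefore at most $\Delta(\ell_J)$. We obtain (by continuity if some eigenvalues coincide)
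$$d_\pi|\chi_\pi(g)|\le(N\sqrt q)^{N^2}\sum_J\Delta(\ell_J)\Delta(\ell_{J^c}),$$
where $J$ runs over proper nonempty subsets of $\{1,\dots,N\}$. For each such $J$ we have $\prod_{i\in J,\,j\notin J}|\ell_i-\ell_j|\ge\ell_1/2$. Thus $|\chi_\pi(g)|\le C_Nq^{N^2}/\ell_1$. This is at most $1/(2d)$ when $d_\pi>d^A$ and $A$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sun}]
Throughout, $n$ is large in terms of $N$ and $\eta$. We put
$$\vp=\frac\eta{2A},\qquad b=\frac{\eta^2}{16AK},\qquad y=\frac{\eta\vp n}{10},\qquad u=\frac{by}5,\qquad R=\lfloor y/3\rfloor,$$
and for $r\ge0$
$$\beta_r=bA^r,\qquad D_r=e^{n\beta_r},\qquad\text{so that }D_{r+1}=D_r^A .$$
Since $D_{R+1}\ge\exp\exp(\gamma n)$ for some $\gamma>0$, it suffices to treat the nontrivial $\pi$ with $d_\pi\le D_{R+1}$.

For $d_\pi\le D_1$, Theorem \ref{main}(i) gives $\E\|\sum\pi(g_j)\|\le C\sqrt{n\log n}\le\eta n/2$. By \eqref{conc}, the conclusion holds for all these $\pi$ outside an event of probability $D_1^Ke^{-\eta^2n/8}=e^{-\eta^2n/16}$.

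For the other $\pi$ we use \S1 with $X_j=\vp\,\widetilde{\pi(g_j)}$, and write $T_m^\pi$ and $F^\pi$ for the corresponding objects. Here $X_j^2=\vp^2I$ and $v=4n\vp^2$, so that
\begin{equation}\label{gr}
v\beta^2e^{\beta\vp}\le4ne^{2\beta\vp}\le 4ne^{\beta/A}\qquad(\beta>0).
\end{equation}
Expanding the exponential, we find $\tau e^{\beta T_m^\pi}=\int\chi_\pi\,d\mu$. Here $\mu$ is a positive measure, carried by words in the $g_j$, which does not depend on $\pi$ and has mass at most $e^{\beta n}$. Let $(c_\sigma^r)$ be given by Lemma \ref{maj} for $d=D_r$. Then
\begin{equation}\label{trans}
\tau e^{\beta_rT_m^\pi}\le4\sum_{d_\sigma>D_r}c_\sigma^r\,\tau e^{\beta_rT_m^\sigma}+1\qquad\text{whenever }d_\pi>D_{r+1}.
\end{equation}

Define $\lambda_1=2u/b$ and $\lambda_{r+1}=\lambda_r+3+2u/\beta_{r-1}$. For $1\le r\le R$ we have $\lambda_r\le3r+5u/b\le2y$. Let $\Omega_r$ be the event that
$$\tau\exp\big(\beta_{r-1}(T_m^\pi-\lambda_r)\big)\le1\qquad\text{for all }m\le n\text{ and all }\pi\text{ with }d_\pi>D_r .$$
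On $\Omega_r$ we have
\begin{equation}\label{dens}
F^\pi(\lambda_r+x)\le e^{-\beta_{r-1}x}\qquad(x\ge0,\ d_\pi>D_r).
\end{equation}
We claim that $\P(\Omega_1^c)\le e^{-u}$ and $\P(\Omega_r\setminus\Omega_{r+1})\le e^{-u}$.

By Lemma \ref{start}(a), the sum in \eqref{trans} for $r=0$ is a nonnegative supermartingale starting at a value at most $1$. It stays below $e^u$ outside an event of probability $e^{-u}$. Since $4e^u+1\le e^{2u}$, the first assertion follows.

For the second, put $\lambda=\lambda_r+1+u/\beta_{r-1}$, and let $W^\sigma$ be the supermartingale of Lemma \ref{sup} for $\sigma$, $\lambda$ and $\beta_r$. On $\Omega_r$, by \eqref{gr} and \eqref{dens}, the exponent on the right of \eqref{W} is at most $4ne^{-u}\le1$ whenever $d_\sigma>D_r$. The single supermartingale $\sum c_\sigma^rW^\sigma$ stays below $e^u$ outside an event of probability $e^{-u}$. When both hold, \eqref{W} and \eqref{trans} give, for all $m$ and all $d_\pi>D_{r+1}$,
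$$\tau e^{\beta_r(T_m^\pi-\lambda-2)}\le8e^{1+u}+1\le e^{2u}.$$
Since $\lambda+2+2u/\beta_r\le\lambda_{r+1}$, this implies $\Omega_{r+1}$, and the claim is proved.

Finally let $1\le r\le R$ and $D_r<d_\pi\le D_{r+1}$. We apply Lemma \ref{sup} to $\pi$ with $\lambda=\lambda_r+y$ and $\beta=\beta_{r-1}y\ge by$. On $\Omega_r$ the exponent on the right of \eqref{W} is at most $4ne^{-\beta/2}\le1$. If moreover $\lmax(T_n^\pi)>\lambda_r+2y+2$, then $2eW_n\ge e^{\beta y}/(2d_\pi)$. By Markov's inequality, the probability that this occurs on $\Omega_r$ for some $\pi$ in this range is at most
$$4e\,D_{r+1}^{K+1}e^{-\beta y}=4e\exp\big(\beta_{r-1}((K+1)A^2n-y^2)\big)\le e^{-n}.$$
Therefore, outside an event of probability $R(e^{-u}+e^{-n})$, every $\pi$ with $D_1<d_\pi\le D_{R+1}$ satisfies
$$\vp\Big\|\sum\pi(g_j)\Big\|=\lmax(T_n^\pi)+n\vp^2\le4y+2+n\vp^2\le\eta\vp n .$$
After decreasing $\gamma$, the total probability of failure is at most $e^{-\gamma n}$.
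\end{proof}

\begin{rem}
The irreducible components of $U^{\otimes t}\otimes\bar U^{\otimes t}$ have dimension at most $(2t+N)^{N^2}$. So, for fixed $N$ and $\eta$ and for $t\to\infty$, the average of $U_j^{\otimes t}\otimes\bar U_j^{\otimes t}$ over $C(N,\eta)\log\log t$ Haar unitaries has, with probability tending to $1$, norm at most $\eta$ on the orthogonal complement of the invariant vectors.
\end{rem}

\begin{rem}
Theorem \ref{main}(iii) shows that the double logarithm cannot be removed by an argument that uses only \eqref{iso}. We do not claim that it is needed in Corollary \ref{des} or in Theorem \ref{sun}.
\end{rem}

\end{document}
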